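\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Intrinsic Dimension Leverage:\\ A Staircase Law for Sketching with Fixed Ridge Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching freezes the hidden layers of a network and fits only the output weights. With ridge features, accuracy $n^{-s}$ for $s$-smooth targets in $\R^d$ costs $n^{d-1}$ directions and $n^d$ features. We determine the cost when the inputs lie on an unknown set of dimension $k<d$. The exponents form a staircase. On an arbitrary set of Assouad dimension $k$, a data-independent sketch attains this accuracy with $n^{\lfloor k\rfloor}$ directions and $n^{\lfloor k\rfloor+1}$ spline features, up to a logarithm and a factor polynomial in $d$. On a smooth $k$-manifold, $n^{k-1}$ directions and $n^k$ features suffice up to logarithms. No data-independent ridge sketch with polynomially bounded coefficients improves any of these exponents. The upper bounds rest on a superposition theorem with linear inner maps: on a set of dimension less than $q$, every $s$-smooth function is, up to $n^{-s}$, a sum of $O(\log n)$ equally smooth functions of random $q$-dimensional projections. Least squares over the sketch attains the intrinsic minimax rate up to logarithms, for every input distribution on the set.
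\end{abstract}

\section{Introduction}

Fixing the hidden parameters of a network in advance turns training into a convex problem. Wang, Lin, Meng and Cao \cite{WLMC}, following \cite{WZL}, showed that this costs nothing in the learning rate for smooth functions on a ball. Their tool is Petrushev's dimension leverage \cite{Pet}. One takes about $n$ univariate components and composes them with $n^{d-1}$ linear forms given by minimal energy points on the sphere. This number of directions is optimal on the ball \cite{Mai}. Recent work gives sharp upper and lower bounds for networks with fixed inner parameters on full-dimensional domains \cite{LMX,LiMX,YLMX}.

\subsection{Ambient dimension against intrinsic dimension}

In applications $n^{d-1}$ directions are out of reach. One experiment in \cite{WLMC} has $d=65$ and at most $200$ directions. A natural explanation for success in this regime is that the inputs occupy a set of small dimension $k$. Deep nets exploit such structure and reach accuracy $n^{-s}$ with about $n^k$ weights \cite{SCC,NI,NL}, but their hidden layers are built from the set. The optimized sampling of random features likewise uses the input distribution \cite{Bach}. A sketch is fixed before any input is seen. Can it still replace $d$ by $k$?

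A count of parameters suggests $n^{k-1}$ directions and $n^k$ features. We prove that this is correct for smooth manifolds and wrong in general. On rough sets a ridge sketch pays for the next integer above $k$, and for nothing more. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Cost of accuracy $n^{-s}$ for data-independent ridge sketches, up to factors $n^{o(1)}$}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Support of the inputs & Directions & Spline features & Reference\\\hline
Ball in $\R^d$ & $n^{d-1}$ & $n^{d}$ & \cite{Pet,Mai,WLMC}\\\hline
Unknown smooth $k$-manifold & $n^{k-1}$ & $n^{k}$ & Theorems \ref{T3}, \ref{T4}\\\hline
Unknown set of dimension $k<d$ & $n^{\lfloor k\rfloor}$ & $n^{\lfloor k\rfloor+1}$ & Theorems \ref{T3}, \ref{T4}\\\hline
\end{tabular}
\end{table}

\subsection{Motivations and road-map}

Three observations guide the construction.

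$\bullet$ {\bf One projection versus a sum of projections:} A single random projection embeds a low-dimensional set \cite{BW,Rob}. In general it needs more than $2k$ coordinates. On a rough set its inverse need not be Lipschitz, so the smoothness of the target is lost. With $q>k$ coordinates a projection is still injective at almost every point \cite{BGS}. We show that in a sum, the projections repair each other's collisions and preserve smoothness of every order.

$\bullet$ {\bf Averaging versus correcting:} Sums of functions of random projections were used in \cite{DBW} as Monte Carlo approximations of radial kernels. An average of $R$ terms has error $R^{-1/2}$. We use the average only to gain a constant factor, and then apply it to the residual. This idea comes from the golfing scheme \cite{Gro}.

$\bullet$ {\bf One sheet versus several sheets:} A few parallel $p$-dimensional sheets at distance $1/n$ still form a $p$-dimensional set. A ridge function separates them stably only if its direction is within about $1/n$ of being normal to them. If the orientation is unknown, this takes $n^p$ directions.

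The scheme has three steps.

\textbf{Step 1. Projection}: Draw logarithmically many random $q$-dimensional planes.

\textbf{Step 2. Dimension leverage in each plane}: Place $O(n^{q-1})$ minimal energy points on its unit sphere, and attach $O(n)$ spline components to each point.

\textbf{Step 3. Least squares}: Fit the output weights by a convex program.

\subsection{Main contributions}

$\bullet$ Representation: Theorems \ref{T1} and \ref{T2} are approximate superposition theorems of Kolmogorov type. The classical theorem for finite-dimensional compact sets \cite{Ost} is exact, but has nonlinear inner maps and merely continuous outer functions. Here the inner maps are linear and independent of the set, and the outer functions are as smooth as the target.

$\bullet$ Approximation: Theorems \ref{T3} and \ref{T4} establish the last two rows of Table \ref{tab}. The lower bound on directions holds for every activation function.

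$\bullet$ Learning: Theorem \ref{T5} gives the rate $|D|^{-2s/(2s+k)}$ up to logarithms. It needs no density and no distortion assumption.

Section II describes the tasks and the component, and Section III the algorithm. Section IV states the theorems, and Section V proves them.

\section{Construction of Deep Net Components}

\subsection{Learning on low-dimensional sets}

Let $\B=\{x\in\R^d:|x|\le1/2\}$. The sample $D=\{(x_i,y_i)\}$ is drawn independently from a distribution $\rho$ on $\B\times[-1,1]$. We write $\rho_X$ for its marginal, $f_\rho$ for its regression function, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

\begin{definition}
Let $k\ge0$ and $\Gamma\ge1$. A compact set $K\subset\B$ belongs to $\mathcal K(k,\Gamma)$ if, for every $r>0$, every $r$-separated set $X\subset K$ satisfies
\begin{equation}\label{dim}
\#\big(X\cap B(x,tr)\big)\le\Gamma t^k\qquad(x\in\R^d,\ t\ge1).
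\end{equation}
\end{definition}

The infimum of the admissible $k$ is the Assouad dimension of $K$. Examples are compact $k$-manifolds, Lipschitz graphs, self-similar Cantor sets, and their subsets and finite unions.

For $s>0$ put $s_0=\lceil s\rceil-1$ and $u=\lfloor s\rfloor+1$. Let $\mathcal F^s$ consist of the functions $f$ on $\R^d$ with $|\partial^\alpha f|\le1$ for $|\alpha|\le s_0$ and $|\partial^\alpha f(x)-\partial^\alpha f(x')|\le|x-x'|^{s-s_0}$ for $|\alpha|=s_0$. Outer functions are measured in the H\"older--Zygmund norm
$$
\|F\|_{\mathcal C^s}=\sup|F|+\sup_{z\ne0}|z|^{-s}\sup|\Delta_z^uF|,
$$
where $\Delta_z^u$ is the $u$-th difference. For non-integer $s$ it is equivalent to the H\"older norm.

\subsection{The spline component}

For an integer $n\ge2$ let $J=\lceil\log_2n\rceil+1$. With $\sigma(t)=\max\{t,0\}$, the centered B-spline of order $J$ is
$$
B_J(t)=\frac1{(J-1)!}\sum_{j=0}^J(-1)^j\binom Jj\sigma(t+J/2-j)^{J-1}.
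$$
It is supported in $[-J/2,J/2]$ and satisfies $|B_J^{(J-1)}|\le2^{J-1}$. Its Fourier transform is $\widehat B_J(\vartheta)=(\sin(\vartheta/2)/(\vartheta/2))^J$. It takes the place of the products of locality components and monomials in \cite{WLMC}. The following fact is standard; compare \cite{Suz}.

\begin{proposition}\label{P1}
For $0<\varepsilon<1$, a ReLU net with $O(\log^3n\,\log(n/\varepsilon))$ weights approximates $B_J$ within $\varepsilon$ on $[-2n,2n]$.
\end{proposition}

Indeed, divide each $\sigma(\cdot)$ by $3n$ and form the powers with $O(J^2)$ product components \cite{Yar}. Each has accuracy $2^{-m}$ and $O(m)$ weights, and $m=O(J\log n+\log(1/\varepsilon))$ suffices.

\section{Sketching on Random Planes}

\subsection{Construction of the sketching basis}

Fix integers $q,R\ge1$. We assume $d\ge q+2$, which can be arranged by appending zero coordinates to the inputs. Let $U,U_1,\dots,U_R$ be independent, uniformly distributed $d\times q$ matrices with orthonormal columns.

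Choose $\eta_1,\dots,\eta_{N_0}\in\mathbb S^{q-1}$ with geodesic covering radius at most $1/(2n)$ and $N_0\le C_qn^{q-1}$. For $q\ge2$, minimal Riesz $q$-energy points qualify, since their covering radius is $O(N_0^{-1/(q-1)})$ \cite{HSW}. For $q=1$ take $\pm1$. The hypothesis set $\mathcal H_{q,R,n}$ consists of the functions
\begin{equation}\label{H}
h(x)=\sum_{i=1}^RH_i(U_i^Tx),\qquad H_i(w)=\sum_{\ell=1}^{N_0}\sum_{|j|\le n}a_{i\ell j}B_J(n\,\eta_\ell\cdot w-j),
\end{equation}
subject to the convex constraints
\begin{equation}\label{con}
\sum_{i,\ell,j}|a_{i\ell j}|\le n^{q+3},\qquad\sum_i\sup_{|w|\le1/2}|H_i(w)|\le R.
\end{equation}
The sketch has $N=O(Rn^{q-1})$ directions $U_i\eta_\ell$ and $M=O(Rn^q)$ features. By (\ref{con}) and Proposition \ref{P1}, replacing the features by ReLU nets of polylogarithmic size changes $h$ by at most any prescribed power of $1/n$. We therefore work with exact splines.

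\subsection{The algorithm}

\noindent\textbf{Algorithm 1.} \emph{Input:} the sample $D$ and parameters $q,R,n$.

\emph{Step 1 (off-line).} Draw $U_1,\dots,U_R$.

\emph{Step 2 (off-line).} Generate the points $\eta_\ell$ and the basis in (\ref{H}).

\emph{Step 3 (on-line).} Output
$$
f_D\in\arg\min_{h\in\mathcal H_{q,R,n}}\sum_{(x_i,y_i)\in D}(h(x_i)-y_i)^2 .
$$

The algorithm estimates no charts, tangent spaces or neighborhood graphs. Minimal energy points are needed only on $\mathbb S^{q-1}$.

\section{Theoretical Behaviors}

\subsection{Expressivity of the sketching basis}

Let $s>0$, $n\ge2$ and $0<\beta<1$.

\begin{theorem}\label{T1}
Let $K\in\mathcal K(k,\Gamma)$ and $q>k$. There is $\Lambda\le Cd^C$, with $C$ depending only on $s,k,q,\Gamma$, such that the following holds. If $R\ge\Lambda\log(n/\beta)$, then with probability at least $1-\beta$, every $f\in\mathcal F^s$ admits functions $F_1,\dots,F_R$ on $\R^q$ with
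\begin{equation}\label{sup}
\sup_{x\in K}\Big|f(x)-\sum_{i=1}^RF_i(U_i^Tx)\Big|\le\Lambda n^{-s},\qquad\sum_{i=1}^R\|F_i\|_{\mathcal C^s}\le\Lambda .
\end{equation}
\end{theorem}

For manifolds the borderline case $q=k$ also holds, although no projection to $\R^k$ is injective on a closed $k$-manifold.

\begin{theorem}\label{T2}
Let $K\subset\B$ be a compact $C^\infty$ submanifold of dimension $k\ge1$ without boundary, and let $q=k$. There is $\Lambda=\Lambda(K,d,s)$ such that, if $R\ge\Lambda\log^2(n/\beta)$, then each fixed $f\in\mathcal F^s$ admits (\ref{sup}) with probability at least $1-\beta$.
\end{theorem}

Dimension leverage in each plane now gives the upper bounds of Table \ref{tab}.

\begin{theorem}\label{T3}
After enlarging $\Lambda$, Theorems \ref{T1} and \ref{T2} remain true with (\ref{sup}) replaced by
$$
\inf_{h\in\mathcal H_{q,R,n}}\ \sup_{x\in K}|f(x)-h(x)|\le\Lambda n^{-s}.
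$$
\end{theorem}

The components do not depend on $s$, so the sketch does not saturate. The next theorem shows that the rounding to $q=\lfloor k\rfloor+1$ cannot be avoided. It concerns sums $h=\sum_\ell g_\ell(\xi_\ell\cdot x)$ with Borel profiles $g_\ell$. The \emph{size} of such a sum is $\sum_\ell\sup_{x\in\B}|g_\ell(\xi_\ell\cdot x)|$.

\begin{theorem}\label{T4}
Let $0\le k<d$, $p=\lfloor k\rfloor$ and $s,A,\varepsilon>0$. There are $c,\Gamma>0$, depending only on $k,s,A,\varepsilon$, with the following property. For every deterministic or random sketch as in (a) or (b), there are $K\in\mathcal K(k,\Gamma)$, a distribution $\rho_X$ on $K$ and $f\in\mathcal F^s$ for which the stated bound holds with probability at least $1/2$.

(a) Suppose that $p\ge1$ and that the sketch prescribes $N$ directions. Then every sum in these directions of size at most $N^A$ satisfies
$$
\|f-h\|_\rho\ge c\,N^{-s/p-\varepsilon}.
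$$

(b) Suppose that the sketch prescribes finitely many directions and at most $M$ knots in total. Let $1\le J\le M$. Then every sum of size at most $M^A$ whose profiles are piecewise polynomials of degree at most $J$ with these knots satisfies
$$
\|f-h\|_\rho\ge c\,J^{-2s}M^{-s/(p+1)-\varepsilon}.
$$
If $k$ is not an integer, $\Gamma$ depends only on $k$.
\end{theorem}

The sets in the proof all lie in one flat disc of dimension $p+1$ and radius less than $1/2$. For $d\ge p+2$ this disc is part of a closed smooth manifold in $\B$. Hence the manifold row of Table \ref{tab} is sharp too. Part (a) also shows that Theorem \ref{T1} fails for integer $k$ and $q=k$, since Lemma \ref{L6} below would then give a sketch with $O(n^{k-1}\log n)$ directions.

We do not know whether the polynomial bound on the size can be removed. Part (b) concerns spline profiles, which include ReLU neurons and the piecewise polynomials emulated in \cite{WLMC}. It says nothing about rapidly oscillating profiles, whereas part (a) covers them.

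\subsection{Generalization error}

\begin{theorem}\label{T5}
Let $\rho_X$ be any distribution on $K$, let $f_\rho\in\mathcal F^s$ and $|D|\ge3$, and put $n=\lceil|D|^{1/(2s+k)}\rceil$. With a sufficiently large $\Lambda$ of the kind in Theorem \ref{T1} or \ref{T2}, suppose that either

(i) $K\in\mathcal K(k,\Gamma)$, $q=\lfloor k\rfloor+1$ and $R=\lceil\Lambda\log|D|\rceil$; or

(ii) $K$ is a manifold as in Theorem \ref{T2}, $q=k$ and $R=\lceil\Lambda\log^2|D|\rceil$.

\noindent Then, in expectation over the sample and the sketch,
$$
\E\|f_D-f_\rho\|_\rho^2\le\Lambda'\,|D|^{-\frac{2s}{2s+k}}\log^{q+7}|D| .
$$
Here $\Lambda'$ does not depend on $\rho$ or $|D|$, and in case (i) it is polynomial in $d$.
\end{theorem}

This is the minimax exponent in dimension $k$ \cite{Sto,NI}. In case (i) the sketch has $|D|^{(\lfloor k\rfloor+1)/(2s+k)+o(1)}$ features. By Theorem \ref{T4}(b), a smaller exponent is impossible for estimators that attain this rate for all $\Gamma$ and take values in a data-independent spline sketch with logarithmic degree and polynomial size. For such sketches, over-parameterization is therefore necessary when $2s<\lfloor k\rfloor+1-k$ and unnecessary when $2s>\lfloor k\rfloor+1-k$.

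\section{Proofs}

Unless stated otherwise, $C$ depends only on $s,k,q,\Gamma$, and $\Lambda,\Lambda_0,\Lambda_1$ denote numbers bounded by $Cd^C$. The values of $C$ and $\Lambda$ may change from line to line. Write $|\nabla^jf(x)|=\sup_{|e|=1}|\partial_e^jf(x)|$. In this norm the product rule, the chain rule and polarization have constants independent of $d$. Put
$$
[f]_r=\max_{j\le u}\ \sup_x\ r^j|\nabla^jf(x)|,\qquad
\|f\|_r=\max_{j\le u}\ \sup_{\mathrm{dist}(x,K)\le r}r^j|\nabla^jf(x)| .
$$
Let $\langle w\rangle=(1+|w|^2)^{1/2}$, so that $\langle w+w'\rangle\le2\langle w\rangle\langle w'\rangle$. Let $Z$ be a standard Gaussian vector in $\R^d$, and let $\mathrm{He}$ denote the Hermite polynomials.

The proof of Theorem \ref{T1} needs four lemmas. The first is a standard decomposition into scales.

\begin{lemma}\label{L1}
Fix $0<\epsilon\le1/2$. Every $f\in\mathcal F^s$ is a uniformly convergent sum $\sum_{t\ge0}f_t$ of smooth functions with $|\nabla^jf_t|\le\Lambda_0\epsilon^{t(s-j)}$ for $j\le u+1$. Here $\Lambda_0$ also depends on $\epsilon$.
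\end{lemma}

\begin{IEEEproof}
Let $A_rf(x)=\sum_{l=1}^u(-1)^{l+1}\binom ul\E f(x+lrZ)$. Then $|f-A_rf|=|\E\Delta^u_{rZ}f|\le\Lambda r^s$. For $j\in\{u,u+1\}$, Gaussian integration by parts gives
$$
\partial_e^j\E f(x+rZ)=r^{s_0-j}\,\E\big[\mathrm{He}_{j-s_0}(e\cdot Z)\big(\partial_e^{s_0}f(x+rZ)-\partial_e^{s_0}f(x)\big)\big],
$$
so $|\nabla^jA_rf|\le\Lambda r^{s-j}$. Take $f_0=A_1f$ and $f_t=A_{\epsilon^t}f-A_{\epsilon^{t-1}}f$. This proves the cases $j=0,u,u+1$. The others follow from the Landau--Kolmogorov inequality on lines.
\end{IEEEproof}

The second lemma writes a Gaussian bump as an average of localized functions of $U^Tx$.

\begin{lemma}\label{L2}
Let $P$ be a real polynomial on $\R^d$ of degree less than $u$ with coefficients in $[-1,1]$. There are smooth functions $F_U$ on $\R^q$ with
$$
\E F_U(U^Tx)=P(x)e^{-|x|^2/2},\qquad|\nabla^jF_U(w)|\le\Lambda\langle w\rangle^{-q-1}\quad(j\le u+1).
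$$
The same holds for an arbitrary polynomial $P$, with a constant depending on $P$.
\end{lemma}

\begin{IEEEproof}
We have $\E[\mathrm{He}_\alpha(Z)e^{\ii Z\cdot x}]=(\ii x)^\alpha e^{-|x|^2/2}$. Hence $P(x)e^{-|x|^2/2}=\E[Q(Z)e^{\ii Z\cdot x}]$ for a polynomial $Q$ of the same degree with coefficients at most $\Lambda$.

Let $V\in\R^q$ be independent of $U$, with density $\varphi(v)$ proportional to $|v|^{d-q}e^{-|v|^2/2}$. Then $|V|$ is distributed as $|Z|$, so $UV$ is distributed as $Z$. The identity therefore holds for
$$
F_U(w)=\mathrm{Re}\int_{\R^q}Q(Uv)\varphi(v)e^{\ii v\cdot w}\,dv .
$$
For $|\alpha|\le q+1$ we have $|\partial^\alpha\varphi|\le C(d/|v|+|v|)^{|\alpha|}\varphi$. Since $d\ge q+2$, we have $\E|V|^{-l}\le C$ for $l\le q+1$. Positive moments of $|V|$ of bounded order are at most $\Lambda$. Differentiate $j$ times in $w$ and integrate by parts up to $q+1$ times in $v$. The boundary terms on a sphere of radius $\varrho$ about the origin are $O(\varrho^{d-q-1})$ and vanish as $\varrho\to0$. This gives the decay estimate.
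\end{IEEEproof}

The third lemma expands a function near $K$ in such bumps.

\begin{lemma}\label{L3}
There is $\epsilon=\epsilon(s,k,\Gamma)\in(0,1/2]$ with the following property. Let $X$ be a maximal $r$-separated subset of $K$. There are functions $h_{b,\alpha}(x)=\E F_U^{b,\alpha}(U^Tx)$, for $b\in X$ and $|\alpha|<u$, with
\begin{equation}\label{tube}
r^j|\nabla^jF_U^{b,\alpha}(w)|\le\Lambda\langle(w-U^Tb)/r\rangle^{-q-1}\qquad(j\le u+1),
\end{equation}
such that every smooth $f$ with $\|f\|_{r/\epsilon}\le1$ satisfies
$$
\Big\|f-\sum_{b,\alpha}c_{b,\alpha}h_{b,\alpha}\Big\|_r\le\epsilon^s/4
$$
for some coefficients $|c_{b,\alpha}|\le C$.
\end{lemma}

\begin{IEEEproof}
Condition (\ref{dim}) is invariant under dilation, so take $r=1$. Let $K_1$ be the closed $1$-neighborhood of $K$. Put $g_b(x)=e^{-|x-b|^2/2}$ and $S=\sum_{b\in X}g_b$. By (\ref{dim}), $S\le C_0$ and $|\nabla^jS|\le C$ for $j\le u$. By maximality of $X$, $S\ge e^{-2}$ on $K_1$. For an integer $m$ define
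$$
\Psi=(1-S/C_0)^m,\qquad\chi_b=g_b\,\frac{1-\Psi}S,\qquad h_{b,\alpha}=(x-b)^\alpha\chi_b .
$$
Then $\sum_b\chi_b=1-\Psi$. Moreover $\|\Psi\|_1\le Cm^u(1-e^{-2}/C_0)^{m-u}$ for $m\ge u$. In particular $\|(1-\Psi)/S\|_1\le C$ uniformly in $m$.

Let $P_b=\sum_{|\alpha|<u}c_{b,\alpha}(x-b)^\alpha$ be the Taylor polynomial of $f$ at $b$. For $x\in K_1$ and $j\le u$,
$$
|\nabla^j(f-P_b)(x)|\le C\epsilon^u(1+|x-b|)^u .
$$
If $|x-b|\le1/\epsilon$, this is Taylor's theorem. Otherwise it follows from $|\nabla^jf(x)|\le1$ and $|\nabla^jP_b(x)|\le C(\epsilon|x-b|)^u$. Now
$$
f-\sum_b\chi_bP_b=f\Psi+\sum_b\chi_b(f-P_b),
$$
and by (\ref{dim}) the right side has $\|\cdot\|_1$-norm at most $C\|\Psi\|_1+C\epsilon^u$. Since $u>s$, we can fix $\epsilon$ and then $m$, both independent of $d$, so that this is at most $\epsilon^s/4$.

It remains to prove (\ref{tube}). The function $(1-\Psi)/S$ is a polynomial in $S$ of degree less than $m$. So $\chi_b$ is a combination, with bounded coefficients, of the products
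$$
g_{b_0}g_{b_1}\cdots g_{b_l}=e^{-\Sigma/2}e^{-(l+1)|x-\bar b|^2/2},\qquad b_0=b,\quad l<m .
$$
Here $\bar b$ is the mean of $b_0,\dots,b_l$ and $\Sigma=\sum_j|b_j-\bar b|^2$. Note that $|\bar b-b|\le\sqrt\Sigma$ and $|b_j-b|\le2\sqrt\Sigma$. Expand $(x-b)^\alpha$ about $\bar b$, and apply Lemma \ref{L2} after translating and dilating. The resulting function and its derivatives are bounded by
$$
\Lambda(1+\Sigma)^Ce^{-\Sigma/2}\langle w-U^Tb\rangle^{-q-1}.
$$
For $t\ge1$, at most $(\Gamma(2t)^k)^l$ tuples have $\Sigma\le t^2$. Summing over the tuples proves (\ref{tube}).
\end{IEEEproof}

The fourth lemma is the main step. We discard the part of each projection where many bumps overlap. When $q>k$, the potential estimate familiar from Marstrand's projection theorem \cite{Mat} shows that little is lost.

\begin{lemma}\label{L4}
Let $q>k$, $0<r\le1$ and $R\ge\Lambda\log(2/(r\beta))$. With probability at least $1-\beta$, every smooth $f$ admits smooth functions $G_1,\dots,G_R$ on $\R^q$ with
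$$
[G_i]_r\le\Lambda\|f\|_{r/\epsilon},\qquad\Big\|f-\frac1R\sum_iG_i\circ U_i^T\Big\|_r\le\frac{\epsilon^s}2\|f\|_{r/\epsilon}.
$$
\end{lemma}

\begin{IEEEproof}
The set $X$ of Lemma \ref{L3} has at most $\Gamma r^{-k}$ points. Rescale so that $r=1$, and normalize $\|f\|_{1/\epsilon}=1$. Let $L\ge1$ be chosen below, and put $A_0=2\Gamma L^k$. Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$
\mu_U(w)=\sum_{b\in X}\langle w-U^Tb\rangle^{-q-1},\qquad z_U=\zeta(\mu_U/A_0),\qquad
G_U=z_U\sum_{b,\alpha}c_{b,\alpha}F_U^{b,\alpha},
$$
and let $G_i=G_{U_i}$. Since $|\nabla^j\mu_U|\le C\mu_U$, we have $[z_U]_1\le C$. By (\ref{tube}), $[G_U]_1\le\Lambda A_0$.

The balls $B(a,2)$, $a\in X$, cover $K_1$. Fix $a\in X$, and call $b$ \emph{near} if $|b-a|\le L$ and \emph{far} otherwise. Split $\sum c_{b,\alpha}F_U^{b,\alpha}=F_U^{\rm near}+F_U^{\rm far}$ and $\mu_U=\mu_U^{\rm near}+\mu_U^{\rm far}$ accordingly, and put $\nu_U(a)=\mu_U^{\rm far}(U^Ta)$. By (\ref{dim}), $\mu_U^{\rm near}\le A_0/2$. For $x\in B(a,2)$ we have $\mu_U^{\rm far}(U^Tx)\le C\nu_U(a)$. Write
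$$
G_U-F_U^{\rm near}=z_UF_U^{\rm far}+(z_U-1)F_U^{\rm near}.
$$
The derivatives of the first term are at most $\Lambda\mu_U^{\rm far}$, and they vanish unless $\mu_U^{\rm far}\le2A_0$. Those of the second are at most $\Lambda A_0$, and they vanish unless $\mu_U^{\rm far}\ge A_0/2$. So for $x\in B(a,2)$ and $j\le u$,
\begin{equation}\label{far}
|\nabla^j(G_U-F_U^{\rm near})(U^Tx)|\le\Lambda_1\min\{\nu_U(a),A_0\},\qquad
\Big|\nabla^j\sum_{b\ {\rm far},\,\alpha}c_{b,\alpha}h_{b,\alpha}(x)\Big|\le\Lambda_1\E\nu_U(a),
\end{equation}
where $\Lambda_1$ does not depend on $L$. The second bound is (\ref{tube}) averaged over $U$.

For a unit vector $e$, the density of $U^Te$ is proportional to $(1-|w|^2)^{(d-q-2)/2}$ on the unit ball and is at most $Cd^{q/2}$. Hence $\E\langle U^Tz\rangle^{-q-1}\le\Lambda|z|^{-q}$. Summing over dyadic shells with (\ref{dim}) gives
$$
\E\nu_U(a)\le\Lambda\sum_{|b-a|>L}|b-a|^{-q}\le\Lambda L^{k-q}.
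$$
Since $q>k$, we can choose $L\le Cd^C$ with $\Lambda_1\E\nu_U(a)\le\theta:=\epsilon^s/16$ for all $a$.

We now define two events, neither of which depends on $f$. The first is that
$$
\frac1R\sum_i\Lambda_1\min\{\nu_{U_i}(a),A_0\}\le2\theta\qquad\text{for all }a\in X.
$$
By Hoeffding's inequality it fails with probability at most $\#X\,e^{-R/\Lambda}$. The second is that, for all $b$, $\alpha$, $j\le u$ and $x\in B(b,L+2)$,
$$
\Big|\nabla^j\Big(\frac1R\sum_iF_{U_i}^{b,\alpha}\circ U_i^T-h_{b,\alpha}\Big)(x)\Big|\le\frac{\theta}{CA_0d^u},
$$
where $C$ bounds the coefficients in Lemma \ref{L3}. By (\ref{tube}), the function $(x,e)\mapsto\partial_e^j(F_U^{b,\alpha}\circ U^T)(x)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Hoeffding's inequality on a net of $\Lambda^{2d}$ pairs $(x,e)$ bounds the failure probability by $\#X\,\Lambda^{2d+1}e^{-R/\Lambda}$. The assumption on $R$ makes the two failure probabilities sum to at most $\beta$.

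On these events, compare $\sum c_{b,\alpha}h_{b,\alpha}$ with $R^{-1}\sum_iG_i\circ U_i^T$ on $B(a,2)$. The far bumps contribute at most $\theta$ by (\ref{far}). Sampling the near bumps contributes at most $\theta$. Replacing $F_{U_i}^{\rm near}$ by $G_i$ contributes at most $2\theta$. Together with Lemma \ref{L3}, the error is at most $4\theta+\epsilon^s/4=\epsilon^s/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
Let $T$ be the least integer with $\epsilon^T\le1/n$. With probability at least $1-\beta$, the conclusion of Lemma \ref{L4} holds at all the scales $r=\epsilon^t$, $1\le t\le T$.

Decompose $f$ by Lemma \ref{L1}, and put $\phi_0=f_0$. Suppose that $\|\phi_{t-1}\|_{\epsilon^{t-1}}\le2\Lambda_0\epsilon^{(t-1)s}$. Let $G_{t,i}$ be the functions given by Lemma \ref{L4} for $\phi_{t-1}$ at scale $\epsilon^t$, and set
$$
\phi_t=\phi_{t-1}-\frac1R\sum_iG_{t,i}\circ U_i^T+f_t .
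$$
Then $\|\phi_t\|_{\epsilon^t}\le2\Lambda_0\epsilon^{ts}$ and $[G_{t,i}]_{\epsilon^t}\le\Lambda\epsilon^{ts}$, so the induction continues.

Let $F_i=R^{-1}\sum_{t=1}^TG_{t,i}$. The error in (\ref{sup}) is $\phi_T+\sum_{t>T}f_t$, which is at most $\Lambda n^{-s}$ on $K$. Finally $|F_i|\le\Lambda/R$, and since $0<s<u$,
\begin{equation}\label{zyg}
|\Delta_z^uF_i|\le\frac\Lambda R\sum_t\epsilon^{ts}\min\{1,|z|^u\epsilon^{-tu}\}\le\frac\Lambda R|z|^s .
\end{equation}
This proves Theorem \ref{T1}.
\end{IEEEproof}

On a manifold with $q=k$, distant points collide with positive probability. The next lemma shows that their average effect is smooth. In the lemma and in the proof of Theorem \ref{T2}, constants depend on $K,d,s$, and the norms $C^j(K)$ refer to a fixed finite atlas.

\begin{lemma}\label{L5}
Let $K$ and $q$ be as in Theorem \ref{T2}. For every smooth $\phi$ on $K$ there are smooth functions $G_U$ on $\R^k$ with
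$$
\|G_U\|_{C^j}\le C\|\phi\|_{C^j(K)}\quad(j\le u+1),\qquad\|\phi-\E\,G_U\circ U^T\|_{C^u(K)}\le\tfrac14\|\phi\|_{C^0(K)} .
$$
\end{lemma}

\begin{IEEEproof}
For each $a\in K$ there is $\varrho_a>0$ such that $|U^T(x-x')|\ge|x-x'|/2$ on $K_a=K\cap B(a,3\varrho_a)$ for all $U$ near an orthonormal frame of the tangent space at $a$. Let $w_a(U)\ge0$ be a smooth function supported on such $U$, with $\E w_a=1$. Choose finitely many balls $B(a,\varrho_a)$ covering $K$, and a subordinate smooth partition of unity $\chi_a$.

Define $G_{a,U}=(\chi_a\phi)\circ(U^T|_{K_a})^{-1}$, extended by zero. It obeys the required derivative bounds. Put $\Phi_a(x)=\E[w_a(U)G_{a,U}(U^Tx)]$. On $K_a$ we have $\Phi_a=\chi_a\phi$.

For $|x-a|>2\varrho_a$, a change of variables gives
$$
\Phi_a(x)=\int_K\kappa_a(x,y)\chi_a(y)\phi(y)\,dy .
$$
Here $\kappa_a(x,y)$ is the density at $0$ of the image of the measure $w_a(U)|\det(U^T|_{T_yK})|\,dU$ under the map $U\mapsto U^Tz$, where $z=x-y$ and $|z|\ge\varrho_a$. This map is a submersion at its zeros. Indeed, if $U^Tz=0$, then for every $v\in\R^k$ the matrix $zv^T$ is a tangent vector at $U$ and is mapped to $|z|^2v$. Integration along the fibers shows that $\kappa_a$ is smooth.

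Consequently $\sum_a\Phi_a=\phi+\psi$ on $K$, with $\|\psi\|_{C^{u+1}(K)}\le C\|\phi\|_{C^0(K)}$. Bounded subsets of $C^{u+1}(K)$ are precompact in $C^u(K)$, and the functions $Pe^{-|x|^2/2}$ are dense in $C^u(K)$. So $\psi/\|\phi\|_{C^0(K)}$ is within $1/4$ of a member of a fixed finite list of such functions. Let $F_U$ represent that member as in Lemma \ref{L2}. Then $G_U=\sum_aw_a(U)G_{a,U}-\|\phi\|_{C^0(K)}F_U$ has the required properties.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
Apply Lemma \ref{L1} with $\epsilon=1/2$, and discard the $f_t$ with $t>\lceil\log_2n\rceil$. This costs $Cn^{-s}$. Form $L=\lceil s\log_2n\rceil$ disjoint batches of $R_0=\lfloor R/L\rfloor$ matrices.

Fix $t$, let $r=2^{-t}$, and write $\|\phi\|'=\max_{j\le u}r^j\|\phi\|_{C^j(K)}$. Start with $\phi_0=f_t|_K$, so that $\|\phi_0\|'\le C_1r^s$. Given $\phi_l$, take $G_U$ from Lemma \ref{L5} and put
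$$
\phi_{l+1}=\phi_l-\frac1{R_0}\sum_{i\in\text{batch }l+1}G_{U_i}\circ U_i^T .
$$
Each step multiplies the $C^{u+1}(K)$ norm by at most $C$. Hence $\|\phi_l\|_{C^{u+1}(K)}\le n^C$ for all $l\le L$.

Condition on the earlier batches, and suppose that $\|\phi_l\|'\le C_1r^s2^{-l}$. The summands $G_{U_i}\circ U_i^T$ are independent. They are bounded by $CC_1r^s2^{-l}$ in $\|\cdot\|'$ and by $n^C$ in $C^{u+1}(K)$. Apply Hoeffding's inequality to their derivatives on a net of $n^C$ points. Except with probability $n^Ce^{-R_0/C}$, the average is within $C_1r^s2^{-l}/4$ of its mean in $\|\cdot\|'$. Lemma \ref{L5} then gives $\|\phi_{l+1}\|'\le C_1r^s2^{-l-1}$.

By the assumption on $R$, this holds for all $t$ and $l$ with probability at least $1-\beta$. The final residuals sum to at most $C2^{-L}\le Cn^{-s}$. For $i$ in batch $l+1$, let $F_i$ be the sum over $t$ of the functions $G_{U_i}/R_0$, and let $F_i=0$ for unused $i$. As in (\ref{zyg}), $\|F_i\|_{\mathcal C^s}\le C2^{-l}/R_0$. Summing over $i$ proves Theorem \ref{T2}.
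\end{IEEEproof}

Theorem \ref{T3} needs dimension leverage in the uniform norm. We obtain it from the norming set argument of \cite{JSW}.

\begin{lemma}\label{L6}
If $\|F\|_{\mathcal C^s}\le1$ on $\R^q$, there are coefficients with $\sum|a_{\ell j}|\le Cn^{q+2}$ and
$$
\sup_{|w|\le1/2}\Big|F(w)-\sum_\ell\sum_{|j|\le n}a_{\ell j}B_J(n\,\eta_\ell\cdot w-j)\Big|\le Cn^{-s}.
$$
\end{lemma}

\begin{IEEEproof}
Let $\theta=2^{-(s+q+2)}$. Multiply $F$ by a smooth cutoff and periodize. By Jackson's theorem, on $|w|\le1/2$ it is within $Cn^{-s}$ of a sum $\sum c_\omega e^{\ii\omega\cdot w}$ over $\omega\in\mathbb Z^q$ with $|\omega|\le\theta n$, and $\sum|c_\omega|\le Cn^q$. It suffices to approximate each exponential within $Cn^{-s-q}$, using coefficients of total modulus at most $Cn^2$, and to take real parts.

Write $\omega=\lambda\eta$ with $\lambda\ge0$ and $|\eta|=1$. By Bernstein's inequality on great circles, every spherical polynomial $Y$ of degree at most $n$ satisfies $\sup|Y|\le2\max_\ell|Y(\eta_\ell)|$. By the Hahn--Banach theorem there are $\gamma_\ell$ with $\sum|\gamma_\ell|\le2$ and $Y(\eta)=\sum\gamma_\ell Y(\eta_\ell)$ for all such $Y$. The Taylor polynomial $P$ of degree $n$ of $e^{\ii\lambda t}$ has error at most $2^{-n}$ on $[-1/2,1/2]$. Taking $Y(\eta')=P(\eta'\cdot w)$ gives
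$$
\Big|e^{\ii\omega\cdot w}-\sum_\ell\gamma_\ell e^{\ii\lambda\eta_\ell\cdot w}\Big|\le3\cdot2^{-n}.
$$
With $\vartheta=\lambda/n\le\theta$, Poisson summation yields
$$
\Big|\frac1{\widehat B_J(\vartheta)}\sum_{j\in\mathbb Z}e^{\ii\vartheta j}B_J(nt-j)-e^{\ii\lambda t}\Big|
\le\sum_{m\ne0}\Big|\frac{\vartheta}{\vartheta+2\pi m}\Big|^J\le\theta^J\le n^{-s-q}.
$$
For $|t|\le1/2$ only $|j|\le n$ contribute, and $1/\widehat B_J(\vartheta)\le2^J\le4n$. This proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{L6} to each $F_i$ in (\ref{sup}). We get a function of the form (\ref{H}) with error at most $C\Lambda n^{-s}$ on $K$, with $\sum|a_{i\ell j}|\le C\Lambda n^{q+2}$ and $\sum_i\sup_{|w|\le1/2}|H_i(w)|\le C\Lambda$. Enlarge the constant in the condition on $R$ so that $R\ge C\Lambda$. Then (\ref{con}) holds when $n\ge C\Lambda$. For smaller $n$, the function $h=0$ has error at most $1\le(C\Lambda)^sn^{-s}$.
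\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T4}]
In case (a) put $Q=N$, $\kappa=p$ and $J=1$. In case (b) put $Q=M$ and $\kappa=p+1$. Fix an integer $m>s$ with $m\varepsilon/s\ge A+3s+\varepsilon$. Fix $\lambda=\lambda(k)\in(0,1/3]$, with $\lambda^{k-p}\le1/2$ if $k>p$. For constants $c_0,c_1\le1/16$ chosen below, set
$$
w=c_0Q^{-1/\kappa},\qquad\delta=c_1J^{-2}Q^{-\varepsilon/s}w,\qquad
y_I=\delta\sum_{j\in I}\lambda^{j-1}\quad(I\subset\{1,\dots,m\}).
$$
The numbers $y_I$ are distinct and lie in $[0,2\delta]$.

\emph{A random task.} Work in a fixed subspace $\R^{p+1}\subset\R^d$. Independently of the sketch, draw $e\in\mathbb S^p$ and $\tau\in[-1/8,1/8]$ uniformly. Let
$$
K=\{z+(\tau+y_I)e:\ z\in\R^{p+1},\ z\perp e,\ |z|\le1/4,\ I\subset\{1,\dots,m\}\}.
$$
As a union of $2^m$ discs of dimension $p$, it satisfies (\ref{dim}) with $\Gamma=C_p2^m$. If $k>p$, the $y_I$ lie in a self-similar Cantor set of dimension $\log2/\log(1/\lambda)\le k-p$. Then (\ref{dim}) holds with $\Gamma$ depending only on $k$.

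Fix a smooth radial probability density $\chi$ supported in the $p$-dimensional disc of radius $1/4$; for $p=0$ take the unit mass. Let $\rho_X$ be the law of $z+(\tau+y_I)e$ when $z$ has density $\chi$ and $I$ is uniform. With $\delta'=\lambda^{m-1}\delta$, put
$$
f(x)=c_s\,\delta'^{\,s}\,\psi\big((e\cdot x-\tau)/\delta'\big).
$$
Here $\psi$ is smooth, supported in $(-1,1)$, and $\psi(0)=1$. The constant $c_s$ is small enough that $f\in\mathcal F^s$. For a function $g$ on $\B$ define
$$
\phi_g(y)=\int\chi(z)g(z+ye)\,dz,\qquad\mathcal Lg=\sum_I(-1)^{\#I}\phi_g(\tau+y_I).
$$
Then $\mathcal Lf=c_s\delta'^{\,s}$ and $|\mathcal Lg|\le2^m\|g\|_\rho$. Since $\mathcal L$ is a composition of $m$ differences with steps at most $\delta$,
\begin{equation}\label{diff}
|\mathcal Lg|\le\delta^m\sup_{[\tau,\tau+2\delta]}|\phi_g^{(m)}| .
\end{equation}

\emph{A good event.} On $\R^{p+1}$ each ridge function is either constant, and then annihilated by $\mathcal L$, or a ridge function in a unit direction $\xi\in\mathbb S^p$. Rescale its profile and knots accordingly. Let $\gamma=|\xi-(\xi\cdot e)e|$. The probability that $\gamma\le w$ is at most $C_pw^p$. For a knot $b$ of this direction, the probability that both $\gamma\le w$ and $|b-\tau\,\xi\cdot e|\le2w$ is at most $C_pw^{p+1}$.

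Choose $c_0=c_0(p)$ small. By a union bound, the following holds with probability at least $1/2$. In case (a), every direction has $\gamma>w$. In case (b), no direction with $\gamma\le w$ has a knot within $2w$ of $\tau\,\xi\cdot e$.

\emph{Estimate for one ridge function.} Let $g(x)=g_\ell(\xi\cdot x)$. If $\gamma>w$, choose coordinates in $e^\perp$ such that $\phi_g(y)=\int\chi(z)g_\ell(\gamma z_1+y\,\xi\cdot e)\,dz$. Translating $z_1$ moves all $y$-derivatives onto $\chi$, so $|\phi_g^{(m)}|\le C_mw^{-m}\sup_\B|g|$.

If $\gamma\le w$, then $g_\ell$ is a polynomial on the interval of radius $2w$ about $\tau\,\xi\cdot e$. This interval lies in $[-1/2,1/2]$ and contains $\xi\cdot x$ for all $x$ in the convex hull of $K$. Markov's inequality gives $|\phi_g^{(m)}|\le(J^2/w)^m\sup_\B|g|$.

\emph{Conclusion.} By (\ref{diff}), every admissible sum $h$ satisfies
$$
|\mathcal Lh|\le C_m(J^2\delta/w)^mQ^A\le C_mc_1^mQ^{-3s-\varepsilon}.
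$$
On the other hand, $\mathcal Lf=c'c_1^sJ^{-2s}Q^{-s/\kappa-\varepsilon}\ge c'c_1^sQ^{-3s-\varepsilon}$, where $c'>0$ does not depend on $c_1$. Since $m>s$, a small $c_1$ makes $|\mathcal Lh|\le\mathcal Lf/2$. Hence
$$
\|f-h\|_\rho\ge2^{-m-1}\mathcal Lf=c\,J^{-2s}Q^{-s/\kappa-\varepsilon}.
$$
By Fubini's theorem, for some fixed $(e,\tau)$ the good event has probability at least $1/2$ over the sketch. This proves Theorem \ref{T4}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T5}]
Condition on the sketch. We first show that on $K$ it has only about $n^k$ effective parameters. Partition $K$ into at most $\Gamma n^k$ sets, each contained in a ball of radius $1/n$. In case (ii), $\Gamma$ depends on $K$.

On each such set, $B_J(n\,\eta_\ell\cdot U_i^Tx-j)$ is within $2^{J-1}/(J-1)!$ of a polynomial of degree at most $J-2$ in $U_i^Tx$. Since $J-1\ge\log_2n$, we have $n^{q+3}2^{J-1}/(J-1)!\le Cn^{-2s}=:\vartheta$. So on $K$, all of $\mathcal H_{q,R,n}$ lies within $\vartheta$ of one linear space of dimension at most $\Gamma n^kRJ^q$. Its elements are bounded by $R$. Hence it has a $4\vartheta$-net in the uniform norm on $K$ whose cardinality $\mathcal N$ satisfies
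$$
\log\mathcal N\le Cn^kRJ^q\log(Rn).
$$

Let $\ell_h=(h(x)-y)^2-(f_\rho(x)-y)^2$, and let $\E_D$ denote the sample mean. Then $\E\ell_h=\|h-f_\rho\|_\rho^2$, $|\ell_h|\le CR^2$ and $\E\ell_h^2\le CR^2\E\ell_h$. Bernstein's inequality on the net, as in \cite[Chapter 11]{Gyo}, gives
$$
\E\sup_h\,(\E\ell_h-2\E_D\ell_h)\le CR^2\,\frac{1+\log\mathcal N}{|D|}+CR\vartheta .
$$
Since $f_D$ minimizes $\E_D\ell_h$,
$$
\E\|f_D-f_\rho\|_\rho^2\le2\inf_{h\in\mathcal H_{q,R,n}}\|h-f_\rho\|_\rho^2+C\,\frac{R^3n^kJ^q\log(Rn)}{|D|}+CRn^{-2s}.
$$
Apply Theorem \ref{T3} with $\beta=1/|D|$, and use $h=0$ on the exceptional event. The infimum then has expectation at most $\Lambda^2n^{-2s}+1/|D|$. Inserting the values of $n$ and $R$ proves Theorem \ref{T5}.
\end{IEEEproof}

\end{document}
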